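# Sharp Sim-to-Real Bounds for Domain Randomization: The Exact Rate under Separation and a Logarithmic Price for Prior Mass

Claude

*Autonomous unpublished manuscript*

## Abstract

Domain randomization trains one history-dependent policy on randomly drawn simulators and deploys it unchanged. For $M$ simulators that have diameter at most $D$ and are $\delta$-separated, Chen, Hu, Jin, Li and Wang bounded its sim-to-real gap over $H$ steps by $DM^3/\delta^4$ times three logarithmic factors. We show that, once $H$ exceeds a polynomial in the other parameters, the worst-case gap is

$$\Theta\Big(\frac{DM}{\delta^2}\Big(M+\log\frac HD\Big)\Big),$$

with no hidden logarithms. The best worst-case gap of any policy is $\Theta(DM\delta^{-2}\log(H/D))$.

For general simulator classes, the known bound is proportional to $1/p$, where $p$ is the probability of drawing a simulator near the real world. We replace this factor by $\log(2/p)+w/p$. Here $w$ is the probability of drawing a *decoy*: a simulator that is less rewarding than the real world and can be played well without exposing the difference. In the absence of decoys, the dependence on the number of randomized parameters falls from exponential to polynomial, and no smoothness assumption on the learned policy is needed.

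## 1 Introduction

Interaction with a physical system is slow and sometimes unsafe, so reinforcement learning agents are often trained in simulation. The right simulator parameters are rarely known. Domain randomization (Sadeghi and Levine, 2016; Tobin et al., 2017) redraws them in every training episode and relies on the memory of the policy to adapt at deployment.

Chen et al. (2022) modeled the result of this training as a policy with the highest average value over the simulators. Their analysis constructs a base policy with gap at most $G$ in every simulator. The trained policy then has average gap at most $G$, and hence gap at most $G/p$ in a simulator of probability $p$.

This argument allows the whole average loss to fall on the real world. We ask how much of it actually can. Our contributions are as follows.

- **The exact rate under separation.** Under the hypotheses of Theorem 1 of Chen et al., we improve
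$$O\Big(\frac{DM^3\log(MH)\log^2(SMH/\delta)}{\delta^4}\Big)\quad\text{to}\quad O\Big(\frac{DM(M+\log H)}{\delta^2}\Big),$$
where $S$ is the number of states (Theorem 1). For long horizons we prove a matching lower bound for domain randomization itself (Theorem 2).
- **The price of optimizing the average.** We find the optimal gap over all policies in the same setting (Theorem 3). In the worst case, domain randomization loses a factor of order exactly $1+M/\log(H/D)$.
- **Logarithmic dependence on prior mass.** For arbitrary classes, the factor $1/p$ needs to be paid only on the mass of the decoys (Theorem 4). The remaining factor $\log(1/p)$ cannot be removed (Proposition 1).

## 2 Related Work

**Sim-to-Real and Domain Randomization.** We use the model of Chen et al. (2022). Fickinger et al. (2025) tighten the logarithmic factors of their separated bound, reporting $O(M^3\log(MH))$ in terms of $M$ and $H$, and study randomization fitted to offline data. Hu et al. (2023) analyze adversarial training for linear quadratic Gaussian systems.

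**Test-Time Regret under Separation.** Mutti and Tamar (2024) study an episodic version of the separated problem for algorithms designed for the purpose. Their upper bound scales with $M^2/\delta^4$ and their lower bound with $M/\delta$. For bandits, Mutti et al. (2025) obtain $O(C\delta^{-2}\log^2(MH))$, where $C\le M$ is a classification coefficient. These are the closest precedents for Theorem 3. Neither determines the gap of the policy that maximizes average value.

**Bayes-Optimal Policies in a Fixed Environment.** The $1/p$ argument already appears in Hutter (2002). Lattimore (2016) bounds the regret of the Bayes-optimal policy for two Gaussian arms. Fudenberg and He (2026), building on Fudenberg and Levine (1993), prove uniformly vanishing regret for priors comparable to products of Dirichlet distributions. Like them, we use the fact that an optimal policy remains optimal after every history. Our decoys are a quantitative average-reward version of those that Slivkins et al. (2025) introduced to characterize the failure of the greedy bandit algorithm.

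**Sequential Tests and Lower Bounds.** Our tests use random walks in the manner of Wald (1945), Chernoff (1959) and Feige et al. (1994). The hard instances combine the two-state MDP of Jaksch et al. (2010) with costly informative actions, as in Mutti and Tamar (2024). The logarithmic lower bound follows the change of measure of Lai and Robbins (1985), in the form given by Garivier et al. (2019).

## 3 Preliminaries

All MDPs share a finite state space $\mathcal S$, a finite action space $\mathcal A$, a reward $R:\mathcal S\times\mathcal A\to[0,1]$, a horizon $H$ and an initial state $s_1$. An MDP $\theta$ is specified by its kernel $P_\theta$.

Policies may be randomized and history-dependent. We write $r_h=R(s_h,a_h)$ and

$$V^\pi_\theta=\mathbb E^\pi_\theta\sum_{h=1}^H r_h,\qquad \operatorname{Gap}_\theta(\pi)=\max_{\pi'}V_\theta^{\pi'}-V_\theta^\pi .$$

The optimal long-run average reward, or *gain*, of $\theta$ is $\rho_\theta$. The distance between two MDPs is

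$$d(\theta,\theta')=\max_{s,a}\tfrac12\|P_\theta(\cdot|s,a)-P_{\theta'}(\cdot|s,a)\|_1 .$$

Logarithms are natural, and $\log_+=\max\{\log,0\}$. The symbols $O,\Omega,\Theta$ hide only absolute constants.

## 4 Formulation

The simulator is a class $\mathcal U$ of MDPs that contains the real MDP, denoted by $*$. The sim-to-real gap of $\pi$ is $\operatorname{Gap}_*(\pi)$.

**Definition 1.** Let $\nu$ be a Borel probability distribution on $\mathcal U$. A policy is *$\eta$-optimal* if it maximizes $\int V^\pi_\theta\,d\nu(\theta)$ to within $\eta$. We write $\pi_{\rm DR}$ for any $0$-optimal policy.

The following assumption of Chen et al. is in force throughout.

**Assumption 1 (Communicating MDPs).** There is $D\ge1$ such that, in every $\theta\in\mathcal U$ and for all states $s\ne s'$, some stationary policy reaches $s'$ from $s$ in expected time at most $D$.

## 5 Main Results

### 5.1 Finite Simulator Class With Separation Condition

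Let $|\mathcal U|=M\ge2$. We use the same separation condition as Chen et al.

**Assumption 2 ($\delta$-separation).** For all distinct $i,j\in\mathcal U$ there is a pair $(s,a)$ with $\|P_i(\cdot|s,a)-P_j(\cdot|s,a)\|_1\ge\delta$.

We take $\delta\le1$, which affects only constants, and put

$$\tau=DM/\delta^2 .$$

**Theorem 1.** Under Assumptions 1 and 2, let $p=\nu(\{*\})>0$. For every $H$, every $\eta$-optimal policy $\pi$ satisfies

$$\operatorname{Gap}_*(\pi)\le400\,\tau\Big(\frac1p+\log_+\frac H\tau\Big)+\frac{2\eta}p .$$

In particular, for uniform $\nu$,

$$\operatorname{Gap}_*(\pi_{\rm DR})\le\frac{400DM}{\delta^2}\Big(M+\log_+\frac HD\Big).$$

The coefficient of $\log H$ does not depend on the prior. The proof, in Appendix C, only requires the real MDP to be separated from each other member.

The next theorem shows that both terms are necessary. Below, $C_0$ is a sufficiently large absolute constant.

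**Theorem 2.** Let $D\ge16$, $M\ge2$, $\delta\le1/2$ and $H\ge C_0DM^3/\delta^4$. There is a class of $M$ five-state MDPs satisfying Assumptions 1 and 2 on which, for uniform $\nu$, every $\pi_{\rm DR}$ has

$$\max_{\theta\in\mathcal U}\operatorname{Gap}_\theta(\pi_{\rm DR})=\Omega\Big(\tau\Big(M+\log\frac{H\delta^4}D\Big)\Big).$$

Up to the constant $C_0$, this covers every horizon at which the bound of Chen et al. is below the trivial bound $H$. For comparison, we also determine what an arbitrary policy can achieve.

**Theorem 3.**

(a) Under Assumptions 1 and 2, if $H\ge D$, there is a policy with gap $O(\tau\log(eH/D))$ in every member of $\mathcal U$ and from every initial state.

(b) For the parameters of Theorem 2, there is a class satisfying both assumptions on which every policy has gap $\Omega(\tau\log(H\delta^4/D))$ in some member.

If $H\ge C_0DM^3/\delta^5$, then $H\delta^4/D\ge(H/D)^{1/5}$, so the upper and lower bounds meet.

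**Corollary 1.** Let $D\ge16$, $M\ge2$, $\delta\le1/2$ and $H\ge C_0DM^3/\delta^5$. In the worst case over classes and real MDPs, the gaps are:

| Policy | Sim-to-real gap |
|---|---|
| Uniform domain randomization | $\Theta\big(DM\delta^{-2}(M+\log(H/D))\big)$ |
| Best policy for the class | $\Theta\big(DM\delta^{-2}\log(H/D)\big)$ |

### 5.2 General Simulator Class

We now drop separation and allow $\mathcal U$ to be infinite. Let

$$d_\theta(s,a)=\tfrac12\|P_\theta(\cdot|s,a)-P_*(\cdot|s,a)\|_1 ,$$

and let $\tilde\rho_\theta$ be the optimal gain of the kernel $P_\theta$ under the reward $R-d_\theta$. Penalties of this form are used in offline reinforcement learning (Yu et al., 2020); here the penalty appears only in the analysis. The difference $\rho_\theta-\tilde\rho_\theta\ge0$ is small when $\theta$ can be played almost optimally while avoiding the places where it differs from the real world.

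**Definition 2.** For $\kappa,\gamma\ge0$, a simulator $\theta$ is a *$(\kappa,\gamma)$-decoy* if

$$\rho_*-\rho_\theta>\gamma+\kappa(\rho_\theta-\tilde\rho_\theta).$$

Call a number $G\ge D\sqrt H$ *admissible* if, from each initial state, some policy has gap at most $G$ in all members of $\mathcal U$. Any regret bound for the class gives such a number. Examples are Theorems 6 and 7 of Chen et al., which have order $\sqrt H$ up to logarithms for finite classes and for classes of bounded eluder dimension.

Let $\mathcal N$ be the size of an $H^{-1/2}$-cover of $\mathcal U$ in the distance $d$.

**Theorem 4.** Under Assumption 1, let $G$ be admissible and fix $\epsilon,\kappa,\gamma\ge0$. Let $\mathcal C=\{\theta:d(\theta,*)\le\epsilon\}$ have mass $p=\nu(\mathcal C)>0$, and let $w$ be the mass of the $(\kappa,\gamma)$-decoys. Let $L\ge0$ satisfy $V_\theta^{\pi_{\rm DR}}-V_*^{\pi_{\rm DR}}\le L\epsilon$ for all $\theta\in\mathcal C$. Then

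$$\operatorname{Gap}_*(\pi_{\rm DR})=O\Big(\big[(1+\kappa)G+\kappa\sqrt{H\log(2\mathcal NH)}\big]\log\frac2p+\frac{Gw}p+H\gamma+\big(L+(\kappa+D)H\big)\epsilon\Big).$$

The choice $L=H^2$ is always valid.

Theorem 4 of Chen et al. has the form $O(G/p+L\epsilon)$ and is stated for an abstract distance. For the distance $d$, taking $\kappa=\gamma=0$ and $w\le1$ above recovers that form, with an additional term $DH\epsilon$. This term accounts for the variation of the optimal value over $\mathcal C$.

For a finite class with uniform $\nu$, the choice $\epsilon=\kappa=\gamma=0$ gives

$$\operatorname{Gap}_*(\pi_{\rm DR})=O\big(G\,(\log M+|\{\theta:\rho_\theta<\rho_*\}|)\big),$$

in place of the bound $GM$ behind their Theorem 2. The gain is largest for continuous parameters.

**Corollary 2.** Let $\nu$ be uniform on parameters $\theta\in[0,1]^k$, and suppose $d(\theta,\theta')\le\Lambda\|\theta-\theta'\|_\infty$ with $\Lambda\ge1$.

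(a) If there is no $(\kappa,0)$-decoy, then, up to powers of $\log(2\Lambda H)$,

$$\operatorname{Gap}_*(\pi_{\rm DR})\lesssim(1+\kappa)kG+\kappa k^{3/2}\sqrt H .$$

(b) Fix the class and let $H\to\infty$. If no $\theta$ has $\tilde\rho_\theta=\rho_\theta<\rho_*$, and some $G=o(H/\log H)$ is admissible, then the gap is $o(H)$.

Part (a) applies with $\kappa=0$ when all simulators have the same gain, however different their optimal policies are. By Lemma 3(c) below, it applies with $\kappa=D/\mu$ when good play reveals the dynamics, in the sense that $\rho_\theta-\tilde\rho_\theta\ge\mu\,d(\theta,*)$ for all $\theta$.

To compare the rates, suppose $G\asymp\sqrt H$ and $p\asymp\epsilon^k$. Even with $L\asymp H$, the best value of $G/p+L\epsilon$ has order $H^{1-1/(2k+2)}$. Part (a) gives $\sqrt H$ up to logarithms for every fixed $k$ and $\kappa$.

Neither of the first two terms in Theorem 4 can be dropped. The first is attained even when there are no decoys.

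**Proposition 1.** Let $H\ge16$, $\sqrt H\le G\le H$ and $0<p\le H^{-4}$. There are a finite class with $D=1$ and equal gains, for which $G$ is admissible, and a prior with $\nu(\{*\})=p$, such that every $\pi_{\rm DR}$ has

$$\operatorname{Gap}_*(\pi_{\rm DR})=\Omega(\min\{H,G\log(1/p)\}).$$

For the second term, apply Theorem 2 with $D=16$, $\delta=1/2$ and $H=\Theta(M^3)$. By Theorem 3(a), some $G=O(M^{3/2})$ is admissible. With $\epsilon=\kappa=\gamma=0$, the first term is $O(M^{3/2}\log M)$, whereas the gap is $\Omega(M^2)$.

## 6 Proof Overview

### 6.1 Reducing to Constructing Tests

We compare the trained policy $\pi$ with a policy built from $\pi$ itself. The new policy first tests whether the environment is $*$. If the test accepts, it plays optimally for $*$. Otherwise it returns to $s_1$, clears its memory and runs $\pi$.

The losses of $\pi$ in the other simulators then appear on both sides of the optimality inequality and cancel.

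**Lemma 1.** Let $|\mathcal U|=M$ and $p=\nu(\{*\})>0$. Suppose a procedure interacts with the environment and then accepts or rejects, with the following guarantees.

- In $*$, its expected length is at most $t_*$ and it accepts with probability at least $2/3$.
- In every other member, its expected length is at most $t_0$ and it accepts with probability at most $q$.

Then every $\eta$-optimal policy $\pi$ satisfies

$$\operatorname{Gap}_*(\pi)\le\frac32t_*+D+\frac3{2p}\big(t_0+qH+4DM+2D+\eta\big).$$

### 6.2 The Construction of the Tests

The length $t_*$ is not divided by $p$. We therefore want a test that rejects quickly and is slow only when it accepts. We build it by repeating a check with constant error.

**Lemma 2.** Let $i\in\mathcal U$, and let $J\subseteq\mathcal U$ be a nonempty set of members that are each $\delta$-separated from $i$. There is a procedure $\mathrm{Check}(i,J)$ that always takes at most $64D|J|/\delta^2$ steps. From any starting state, it passes with probability at least $3/4$ in $i$ and at most $1/4$ in every $j\in J$.

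### 6.3 Counting Shortfalls

For Theorem 4, we cut the trajectory each time the reward falls a further fixed amount behind the real gain. We keep only histories that look consistent with the real dynamics.

In a simulator that is not a decoy, another such shortfall requires either large regret or an unlikely fluctuation. Optimality of $\pi_{\rm DR}$ makes large regret unlikely on average, after any history. So the prior-averaged probability of surviving a cut halves each time, up to an additive $w$.

After about $\log_2(1/p)$ cuts, this probability is at most $p+2w$. Only then do we divide by $p$.

## 7 Conclusion

For separated classes and polynomially long horizons, we have determined up to absolute constants both the worst-case gap of domain randomization and the best gap achievable by any policy. For general classes, a polynomial price in the prior mass arises only from decoys.

Our lower bounds do not cover $H<C_0DM^3/\delta^4$. Theorem 4 assumes exact optimization, and we do not claim that its linear dependence on $w/p$ is optimal.

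## A Additional Preliminaries

We use three standard results.

**Optimality equation** (Puterman, 1994; Bartlett and Tewari, 2009). Consider a finite MDP with diameter at most $D$, rewards in an interval of length $c$, and gain $\rho$. There is a bias function $\lambda:\mathcal S\to[0,cD]$ with

$$\rho+\lambda(s)=\max_a\,[R(s,a)+P\lambda(s,a)],$$

where $P\lambda(s,a)=\sum_{s'}P(s'|s,a)\lambda(s')$.

**Ville's inequality.** A nonnegative supermartingale that starts at $1$ ever reaches $x$ with probability at most $1/x$.

**Maximal Azuma–Hoeffding inequality.** Suppose each increment of a martingale $S_t$, with $S_0=0$, lies conditionally in an interval of length $c$. Then $\mathbb P(\max_{t\le n}S_t\ge x)\le\exp(-2x^2/(nc^2))$ for $x>0$.

Fix a bias $\lambda_\theta$ for each $\theta$ and define

$$\Delta_\theta(s,a)=\rho_\theta+\lambda_\theta(s)-R(s,a)-P_\theta\lambda_\theta(s,a)\ge0,\qquad \operatorname{Reg}_\theta(\pi)=\mathbb E_\theta^\pi\sum_{h=1}^H\Delta_\theta(s_h,a_h).$$

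Let $\pi_\theta$ be a stationary policy that uses only actions with $\Delta_\theta=0$.

Let $\mathcal F_h$ be generated by $(s_1,a_1,\dots,s_h)$. For stopping times $\sigma\le\sigma'\le H+1$, telescoping and optional stopping give

$$\mathbb E_\theta\Big[\sum_{h=\sigma}^{\sigma'-1}(\rho_\theta-r_h)\,\Big|\,\mathcal F_\sigma\Big]=\mathbb E_\theta\Big[\sum_{h=\sigma}^{\sigma'-1}\Delta_\theta(s_h,a_h)+\lambda_\theta(s_{\sigma'})-\lambda_\theta(s_\sigma)\,\Big|\,\mathcal F_\sigma\Big].\tag{1}$$

**Lemma 3.**

(a) For every $\pi$, we have $V^\pi_\theta\le H\rho_\theta+D$ and $|\operatorname{Gap}_\theta(\pi)-\operatorname{Reg}_\theta(\pi)|\le D$. If $\mathcal U$ is finite and $\pi$ is $\eta$-optimal, then for every $\pi'$,

$$\sum_\theta\nu(\theta)\operatorname{Reg}_\theta(\pi)\le\sum_\theta\nu(\theta)\operatorname{Reg}_\theta(\pi')+D+\eta.\tag{2}$$

(b) For every stopping time $\sigma\le H+1$, we have $\mathbb E_\theta\sum_{h<\sigma}\Delta_\theta(s_h,a_h)\le\mathbb E_\theta[\sigma-1]+D$.

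(c) We have $|\rho_\theta-\rho_{\theta'}|\le D\,d(\theta,\theta')$ and $|\tilde\rho_\theta-\tilde\rho_{\theta'}|\le(2D+1)\,d(\theta,\theta')$.

*Proof.* By (1), for every $\pi$,

$$V^\pi_\theta+\operatorname{Reg}_\theta(\pi)\in H\rho_\theta+\lambda_\theta(s_1)-[0,D].$$

This interval has length $D$ and does not depend on $\pi$. Since $\operatorname{Reg}_\theta\ge0$ and $\operatorname{Reg}_\theta(\pi_\theta)=0$, part (a) follows. Part (b) follows from (1) and $\rho_\theta-r_h\le1$.

For (c), every $(s,a)$ satisfies

$$R(s,a)+P_{\theta'}\lambda_\theta(s,a)\le\rho_\theta+D\,d(\theta,\theta')+\lambda_\theta(s).$$

Averaging along a long run of $\pi_{\theta'}$ in $\theta'$ gives $\rho_{\theta'}\le\rho_\theta+D\,d(\theta,\theta')$, and the reverse bound is symmetric. The argument for $\tilde\rho$ is the same, with a bias in $[0,2D]$ and rewards that differ by at most $d(\theta,\theta')$. ∎

In particular, the set of decoys is measurable.

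## B Omitted Proofs in Section 6

Procedures are defined on an unbounded time axis. When one is used inside a policy, it is cut off after step $H$.

### B.1 Proof of Lemma 1

To return to $s_1$, we use the navigation routine of Chen et al. Cycle through the members of $\mathcal U$, stopping as soon as $s_1$ is reached. For each member, spend $\lfloor2D\rfloor$ steps on its fastest policy from the current state to $s_1$.

In any member, each cycle succeeds with probability at least $1/2$, by Markov's inequality. The expected return time is therefore at most $4DM$.

Define $\pi'$ as follows.

1. Run the given procedure.
2. If it accepts, follow $\pi_*$ for the rest of the episode.
3. If it rejects, return to $s_1$ and run $\pi$ with an empty history and its clock reset to $1$.

The restarted copy runs for at most $H$ steps. Since $\Delta_\theta\ge0$, its conditional expected sum of $\Delta_\theta$ is at most $\operatorname{Reg}_\theta(\pi)$.

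In the real MDP, apply Lemma 3(b) at the time when $\pi_*$ or the restarted copy begins, capped at $H+1$. The policy $\pi_*$ contributes nothing, and rejection has probability at most $1/3$. Hence

$$\operatorname{Reg}_*(\pi')\le t_*+4DM+D+\tfrac13\operatorname{Reg}_*(\pi).$$

In $\theta\ne*$, apply Lemma 3(b) at the time of the restart, or at $H+1$ if there is none. This gives

$$\operatorname{Reg}_\theta(\pi')\le t_0+4DM+qH+D+\operatorname{Reg}_\theta(\pi).$$

Substitute both bounds into (2). The terms $\operatorname{Reg}_\theta(\pi)$ with $\theta\ne*$ cancel, leaving

$$\tfrac23\,p\operatorname{Reg}_*(\pi)\le p\,t_*+t_0+qH+4DM+2D+\eta .$$

Lemma 3(a) completes the proof. ∎

### B.2 Proof of Lemma 2

For each $j\in J$, choose a pair $z_j=(s^j,a^j)$ and a set $A_j\subseteq\mathcal S$ with

$$P_i(A_j|z_j)-P_j(A_j|z_j)\ge\delta/2 .$$

The check has one stage for each $j\in J$. In stage $j$, it repeatedly travels to $s^j$ by the fastest policy of $i$, plays $a^j$, observes the next state $s'$, and records

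$$X=\mathbf 1\{s'\in A_j\}-P_i(A_j|z_j)+\delta/4 .$$

The stage ends when its recorded values sum to at least $1/\delta$. The check passes if all stages end within $64D|J|/\delta^2$ steps in total. Otherwise it is stopped at that deadline and fails.

Suppose the environment is $i$, and ignore the deadline. Each $X$ has conditional mean $\delta/4$ and is at most $1$. By optional stopping, the expected number of samples in a stage is at most

$$\frac{1/\delta+1}{\delta/4}\le\frac8{\delta^2}.$$

Each sample takes conditional expected time at most $D+1\le2D$. The expected total time is thus at most $16D|J|/\delta^2$. By Markov's inequality, the deadline is missed with probability at most $1/4$.

Suppose the environment is $j\in J$. In stage $j$, each $X$ has conditional mean at most $-\delta/4$ and lies in an interval of length $1$. Hoeffding's lemma gives

$$\mathbb E[e^{2\delta X}\mid\text{past}]\le e^{-\delta^2/2+\delta^2/2}=1 .$$

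By Ville's inequality, stage $j$ is ever completed with probability at most $e^{-2}<1/4$. ∎

## C Omitted Proofs for the Finite Simulator Class With Separation Condition

### C.1 Proof of Theorem 1

Let $\ell=\max\{1,\lceil\log(H/\tau)\rceil\}$. Repeat $\mathrm{Check}(*,\mathcal U\setminus\{*\})$; each run takes at most $64\tau$ steps. Let $S_n$ be the number of passes minus the number of failures in the first $n$ runs. Accept when $S_n=\ell$ and reject when $S_n=-1$.

In the real MDP, each run passes with conditional probability at least $3/4$. So $3^{-S_n}$ is a supermartingale, and rejection has probability at most $1/3$. Also $S_n-n/2$ is a submartingale, so the expected number of runs is at most $2\ell$.

In any other member, each run passes with conditional probability at most $1/4$. So $3^{S_n}$ is a supermartingale, and acceptance has probability at most $3^{-\ell}$. Also $S_n+n/2$ is a supermartingale, so the expected number of runs is at most $2$.

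Apply Lemma 1 with $t_*=128\tau\ell$, $t_0=128\tau$ and $q=3^{-\ell}$. Since $qH\le\tau$ and $D\le DM\le\tau$,

$$\operatorname{Gap}_*(\pi)\le192\tau\ell+\tau+\frac3{2p}(135\tau+\eta).$$

The theorem follows from $\ell\le1+\log_+(H/\tau)$ and $p\le1$. ∎

### C.2 Proof of Theorem 3(a)

We use pairwise elimination, as Chen et al. do, with Lemma 2 as the comparison.

Let $n=\lceil8\log(eH/D)\rceil$. Keep a current candidate $i$, and let each of the other $M-1$ members challenge the current candidate in turn. Against a challenger $j$, run $\mathrm{Check}(i,\{j\})$ a total of $n$ times. Keep $i$ if more than half of the runs pass, and otherwise replace it by $j$. At the end, follow $\pi_i$ for the surviving candidate $i$.

Elimination takes at most $64\tau n$ steps. By Azuma–Hoeffding, the actual environment loses any given comparison with probability at most $e^{-n/8}\le D/H$. It therefore survives except with probability at most $MD/H$.

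Apply Lemma 3(b) at the end of elimination if the right candidate survives, and at $H+1$ otherwise. The regret is at most $64\tau n+MD+D$, and the gap is at most $D$ larger. ∎

## D Omitted Proofs for the General Simulator Class

All probabilities in this appendix refer to $\pi=\pi_{\rm DR}$. Write $Q=\int\mathbb P_\theta\,d\nu(\theta)$.

### D.1 Optimality after a stopping time

Let $\sigma$ be a stopping time, and let $E\in\mathcal F_\sigma$ be an event on which $\sigma\le H+1$. Define

$$Y_\theta(E,\sigma)=\mathbb E_\theta\Big[\mathbf 1_E\Big(D+\sum_{h=\sigma}^H(\rho_\theta-r_h)\Big)\Big].$$

**Lemma 4.** We have

$$Y_\theta(E,\sigma)\ge\mathbb E_\theta\Big[\mathbf 1_E\sum_{h=\sigma}^H\Delta_\theta(s_h,a_h)\Big]\ge0
\qquad\text{and}\qquad
\int Y_\theta(E,\sigma)\,d\nu\le4G\,Q(E).$$

*Proof.* The first claim follows from (1).

For the second, modify $\pi$ on $E$. From time $\sigma$, follow a policy that has gap at most $G$ in every member when started from $s_\sigma$. Its regret over $H$ steps is at most $G+D$, and so is its regret over any shorter period.

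By (1), the modified policy has $Y_\theta\le(G+3D)\mathbb P_\theta(E)\le4G\,\mathbb P_\theta(E)$. The two policies agree before $\sigma$ and outside $E$. Hence the difference between their values of $\int Y_\theta\,d\nu$ is the negative of the difference between their average values. Optimality of $\pi$ gives the claim. ∎

### D.2 Plausible histories

We test the history against the real dynamics using Scheffé sets (Devroye and Lugosi, 2001). For each member $u$ of the cover, put

$$A_u(s,a)=\{s':P_u(s'|s,a)>P_*(s'|s,a)\},$$

$$X^u_h=\mathbf 1\{s_{h+1}\in A_u(s_h,a_h)\}-P_*(A_u(s_h,a_h)\mid s_h,a_h).$$

Let $\beta=\sqrt{2H\log(2\mathcal NH)}$. Call the history *plausible at time $t$* if

$$\sum_{h=t_1}^{t_2-1}(X_h^u-\epsilon)\le\beta\qquad\text{for all $u$ and all }1\le t_1\le t_2\le t .$$

Plausibility at time $t$ is $\mathcal F_t$-measurable and implies plausibility at all earlier times.

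**Lemma 5.** In every $\theta\in\mathcal C$, the history is plausible at time $H+1$ with probability at least $1-1/H$.

*Proof.* Given $\mathcal F_h$ and $a_h$, the variable $X_h^u$ has mean at most $\epsilon$ and lies in an interval of length $1$. The centered partial sums stay in $[-\beta/2,\beta/2]$ except with probability at most $2e^{-\beta^2/(2H)}=1/(\mathcal NH)$. Take a union bound over $u$. ∎

### D.3 The halving step

Set

$$\bar\rho=\rho_*-\gamma-\kappa\epsilon,\qquad B=19G+\kappa(29G+\beta).$$

Let $\sigma_0=1$. Let $\sigma_{i+1}$ be the first $t\in(\sigma_i,H+1]$ with

$$\sum_{h=\sigma_i}^{t-1}(\bar\rho-r_h)>B,$$

or $\infty$ if there is no such $t$. Let $E_i$ be the event that $\sigma_i\le H+1$ and the history is plausible at time $\sigma_i$. Then $E_i\in\mathcal F_{\sigma_i}$ and $E_{i+1}\subseteq E_i$.

**Lemma 6.** $Q(E_{i+1})\le\frac12Q(E_i)+w$.

*Proof.* Fix a simulator $\theta$ that is not a decoy. Choose $u$ in the cover with $d(\theta,u)\le H^{-1/2}$. Then

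$$\mu_h:=\mathbb E_\theta[X_h^u\mid\mathcal F_h,a_h]\ge d_u(s_h,a_h)-H^{-1/2}\ge d_\theta(s_h,a_h)-2H^{-1/2}.\tag{3}$$

Let $\tilde\lambda_\theta:\mathcal S\to[0,2D]$ be a bias for the reward $R-d_\theta$. On $E_i$, consider three martingales started at time $\sigma_i$, with increments

$$P_\theta\lambda_\theta(s_h,a_h)-\lambda_\theta(s_{h+1}),\qquad \tilde\lambda_\theta(s_{h+1})-P_\theta\tilde\lambda_\theta(s_h,a_h),\qquad \mu_h-X_h^u .$$

Call the continuation *good* if both of the following hold:

- these martingales stay below $2D\sqrt H$, $4D\sqrt H$ and $2\sqrt H$, respectively;
- $\sum_{h=\sigma_i}^H\Delta_\theta(s_h,a_h)\le16G$.

Azuma–Hoeffding, Markov's inequality and Lemma 4 give

$$\mathbb P_\theta(E_i\text{ and not good})\le3e^{-8}\,\mathbb P_\theta(E_i)+\frac{Y_\theta(E_i,\sigma_i)}{16G}.\tag{4}$$

We show that a good continuation rules out $E_{i+1}$. Suppose the history is plausible at a time $t=\sigma_i+n\le H+1$. With all sums over $\sigma_i\le h<t$,

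$$\sum(\rho_\theta-r_h)\le16G+2D\sqrt H+D\le19G,\tag{5}$$

$$\sum\big(r_h-d_\theta(s_h,a_h)-\tilde\rho_\theta\big)\le4D\sqrt H+2D\le6G,$$

$$\sum d_\theta(s_h,a_h)\le n\epsilon+\beta+4\sqrt H\le n\epsilon+\beta+4G .$$

The first line telescopes the definition of $\Delta_\theta$. The second telescopes the optimality equation for $R-d_\theta$. The third uses (3), the third martingale and plausibility.

Adding the three lines gives

$$n(\rho_\theta-\tilde\rho_\theta-\epsilon)\le29G+\beta .$$

Since $\theta$ is not a decoy, $\bar\rho-\rho_\theta\le\kappa(\rho_\theta-\tilde\rho_\theta-\epsilon)$. Together with (5), this yields

$$\sum(\bar\rho-r_h)\le\kappa(29G+\beta)+19G=B .$$

So $t\ne\sigma_{i+1}$, and $E_{i+1}$ does not occur.

Thus (4) bounds $\mathbb P_\theta(E_{i+1})$ for every $\theta$ that is not a decoy. Decoys contribute at most $w$ to $Q(E_{i+1})$. Integrating and applying Lemma 4,

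$$Q(E_{i+1})\le(3e^{-8}+\tfrac14)\,Q(E_i)+w .\qquad∎$$

### D.4 Proof of Theorem 4

Let $n=\lceil\log_2(2/p)\rceil$. Lemma 6 gives $Q(E_n)\le2^{-n}+2w\le p+2w$.

The sum of $\bar\rho-r_h$ is at most $B+1$ over a completed segment $[\sigma_i,\sigma_{i+1})$, and at most $B$ over a final incomplete one. Therefore, on every trajectory,

$$\sum_{h=1}^H(\bar\rho-r_h)\le n(B+1)+\mathbf 1_{E_n}\sum_{h=\sigma_n}^H(\bar\rho-r_h)+H\,\mathbf 1\{\text{not plausible at }H+1\}.$$

For $\theta\in\mathcal C$, Lemma 3(c) gives $\bar\rho\le\rho_\theta+D\epsilon$. Taking expectations and using Lemma 5,

$$H\bar\rho-V_\theta^\pi\le n(B+1)+Y_\theta(E_n,\sigma_n)+DH\epsilon+1 .$$

Average this over $\theta\in\mathcal C$. Since $Y_\theta\ge0$ on all of $\mathcal U$, Lemma 4 gives

$$\frac1p\int_{\mathcal C}Y_\theta(E_n,\sigma_n)\,d\nu\le4G\Big(1+\frac{2w}p\Big).$$

Finally, $V_*^\pi\ge V_\theta^\pi-L\epsilon$ on $\mathcal C$, and the optimal real value is at most $H\rho_*+D$. Hence

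$$\operatorname{Gap}_*(\pi)\le n(B+1)+4G\Big(1+\frac{2w}p\Big)+H\gamma+\big(L+(\kappa+D)H\big)\epsilon+D+1 ,$$

which is the stated bound.

For the last assertion, couple the runs of any policy in $\theta\in\mathcal C$ and in $*$ one step at a time. They differ with probability at most $H\epsilon$. Returns lie in $[0,H]$, so the values differ by at most $H^2\epsilon$. ∎

### D.5 Proof of Corollary 2

Take $\epsilon=H^{-2}$ and $L=H^2$. Then $p\ge(\Lambda H^2)^{-k}$, and a grid gives $\mathcal N\le(2\Lambda\sqrt H)^k$. Part (a) is Theorem 4 with $w=\gamma=0$.

For (b), fix $\gamma>0$. By Lemma 3(c), the set $\{\theta:\rho_\theta\le\rho_*-\gamma\}$ is compact and $\rho_\theta-\tilde\rho_\theta$ is continuous. By hypothesis this function is positive on the set, so it is at least some $\mu>0$ there.

Since $\rho_*-\rho_\theta\le1$, there is no $(1/\mu,\gamma)$-decoy. Theorem 4 gives $\limsup_H\operatorname{Gap}_*(\pi_{\rm DR})/H=O(\gamma)$. Let $\gamma\to0$. ∎

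## E Lower Bounds

### E.1 A family of hard instances

Let $m=M-1$ and $\alpha=4/D\le1/4$. The states are $0,1,v,y_+,y_-$, and the initial state is $0$. The reward is $1$ in state $1$ and $0$ elsewhere. The actions are $0,1,\dots,m$ and $\mathrm{out}$.

An MDP is specified by $x_1,\dots,x_m\in[-1/4,1/4]$ and $b_1,\dots,b_m\in\{0,\delta/2\}$. Put $x_0=0$. The transitions are as follows.

- In state $0$, action $k\in\{0,\dots,m\}$ leads to state $1$ with probability $\alpha(1+x_k)$. Action $\mathrm{out}$ leads to $v$ with probability $\alpha$. Otherwise the state is unchanged.
- In state $1$, every action leads to state $0$ with probability $\alpha$. Otherwise the state is unchanged.
- In state $v$, action $k\in\{1,\dots,m\}$ leads to $y_+$ with probability $1/2+b_k$, and otherwise to $y_-$. The other two actions choose between $y_+$ and $y_-$ uniformly.
- From $y_+$ and $y_-$, the next state is $0$.

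State $0$ is reached from anywhere in expected time at most $1/\alpha$. From there, any target is reached in expected time at most $2(1/\alpha+2)$. So the diameter is at most $3/\alpha+4\le D$.

Let $\bar x=\max_{0\le k\le m}x_k$. The optimality equation is solved by

$$\rho=\frac{1+\bar x}{2+\bar x},\qquad\lambda(0)=0,\quad\lambda(1)=\frac1{\alpha(2+\bar x)},\quad\lambda(y_\pm)=-\rho,\quad\lambda(v)=-2\rho .$$

Adding $2\rho$ places $\lambda$ in $[0,D]$. The function $\Delta$ vanishes outside state $0$, and

$$\Delta(0,k)=\frac{\bar x-x_k}{2+\bar x},\qquad\Delta(0,\mathrm{out})=\rho(1+2\alpha)\ge\frac12.\tag{6}$$

Let $N_k$ and $N_{\rm out}$ count the uses of each action in state $0$, and let $N$ be their total. Let $Z_k$ count the uses of action $k\ge1$ in state $v$, and let $Z=\sum_kZ_k$.

Exits from state $1$ cannot outnumber entries, so the expected time spent there is at most $\frac54\mathbb E\sum_kN_k$. The expected number of visits to $v$ is at most $\alpha\mathbb EN_{\rm out}$, and the same holds for $\{y_+,y_-\}$. Thus, under every policy,

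$$\mathbb EZ\le\alpha\,\mathbb EN_{\rm out},\qquad\mathbb EN\ge\tfrac49H.\tag{7}$$

Write $\mathrm{kl}$ for the divergence between Bernoulli laws. The inequality $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$ gives, for $0\le\zeta\le1/4$,

$$\mathrm{kl}\big(\alpha(1\pm\zeta),\alpha(1\mp\zeta)\big)\le8\alpha\zeta^2,\qquad\mathrm{kl}\big(\tfrac12,\tfrac{1+\delta}2\big)\le2\delta^2.\tag{8}$$

Both classes below have members $*,1,\dots,m$. In $*$, all $b_k$ are zero. In member $j$, we set $b_j=\delta/2$ and all other $b_k$ to zero. The pair $(v,j)$ then separates $j$ from every other member, so Assumption 2 holds.

### E.2 Proof of Theorem 3(b)

In $*$, let $x_k=-\delta^2$ for all $k\ge1$. In member $j$, let $x_j=\delta^2$ and let the other $x_k$ be as in $*$.

Fix a policy. Write its largest regret over the class as $g\tau$, and let $T=H\delta^4/(DM)$.

By (6) and (7),

$$g\tau\ge\sum_{j=1}^m\Big(\frac{\delta^2}2\mathbb E_*N_j+\frac1{2\alpha}\mathbb E_*Z_j\Big).$$

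By the chain rule and (8),

$$\mathrm{KL}(\mathbb P_*\|\mathbb P_j)\le8\alpha\delta^4\,\mathbb E_*N_j+2\delta^2\,\mathbb E_*Z_j .$$

These divergences sum to at most $16\alpha\delta^2g\tau=64gM$. So some $j$ has $\mathrm{KL}(\mathbb P_*\|\mathbb P_j)\le128g$.

Let $W=N_0/H\in[0,1]$. In $*$, every action other than $0$ in state $0$ has $\Delta\ge\delta^2/2$. In $j$, action $0$ in state $0$ has $\Delta\ge\delta^2/3$. With (7), this gives

$$\mathbb E_*W\ge\frac49-\frac{2g}T,\qquad\mathbb E_jW\le\frac{3g}T .$$

Suppose $g\le T/18$, so that $\mathbb E_*W\ge1/3$. Apply data processing to a coin of bias $W$, and use $\mathrm{kl}(a,b)\ge a\log(1/b)-\log2$. We obtain $g>0$ and

$$128g\ge\frac13\log\frac T{3g}-\log2=\frac13\log\frac T{24g}.$$

Hence $T\le24g\,e^{384g}\le e^{408g}$, that is, $g\ge(\log T)/408$. This conclusion also holds when $g>T/18$.

By Lemma 3(a), some member has gap at least $\tau(\log T)/408-D$. Since $T\ge C_0M^2$ and $D\le\tau$, this is $\Omega(\tau\log T)$ for large $C_0$. Finally, $\log(H\delta^4/D)=\log(MT)\le\frac32\log T$. ∎

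### E.3 Proof of Theorem 2

Theorem 3(b) supplies the logarithmic term, and it proves the whole claim when $m<10^5$. It remains to construct, for $m\ge10^5$, a class with gap $\Omega(\tau M)$. We then use whichever of the two classes gives the larger bound.

Put

$$c=10^{-5},\qquad\zeta=\frac{cDm^2}{\delta^2H}.$$

The hypotheses give $\zeta\le1/4$ and $MD\le\zeta H/2$. Let $x_1=\zeta$ in $*$, let $x_1=-\zeta$ in every member $j$, and let all other $x_k$ be zero.

*Step 1: the trained policy explores little in the other members.* Always playing action $0$ has regret zero in every $j$ and at most $\zeta H/2$ in $*$. By (2),

$$\sum_{j=1}^m\operatorname{Reg}_j(\pi_{\rm DR})\le\zeta H/2+MD\le\zeta H .$$

By (6) and (7), under $\pi_{\rm DR}$,

$$\sum_j\mathbb E_jN_1\le2H,\qquad\sum_j\mathbb E_jZ\le2\alpha\zeta H=\frac{8cm^2}{\delta^2}.$$

Let $F$ be the event that $N_1>40H/m$ or $Z>m/(400\delta^2)$. Markov's inequality gives

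$$\frac1m\sum_j\mathbb P_j(F)\le\frac1{20}+3200c=0.082 .$$

*Step 2: it also explores little in the real MDP.* Stop the trajectory when the policy first selects an action that makes one of these two counts exceed its threshold, or at the end of the episode. In the first case, record that action but not its outcome. The stopped trajectory determines whether $F$ occurs.

Let $\mathbb P'_\theta$ be its law, and let $Z'_j$ count the recorded outcomes of $(v,j)$. Then $\sum_jZ'_j\le m/(400\delta^2)$. By the chain rule and (8),

$$\frac1m\sum_j\mathrm{KL}(\mathbb P'_*\|\mathbb P'_j)\le8\alpha\zeta^2\frac{40H}m+\frac{2\delta^2}m\sum_j\mathbb E_*Z'_j\le\frac{1280c^2Dm^3}{\delta^4H}+\frac1{200}\le0.01 .$$

The inequalities of Pinsker and Jensen now give $\mathbb P_*(F)\le0.082+\sqrt{0.005}<0.16$. Therefore

$$\mathbb E_*N_1\le40H/m+0.16H\le H/6 .$$

*Step 3: the resulting loss.* In the real MDP, every action other than $1$ in state $0$ has $\Delta\ge\zeta/3$. By (7),

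$$\operatorname{Reg}_*(\pi_{\rm DR})\ge\frac\zeta3\Big(\frac49-\frac16\Big)H\ge\frac{\zeta H}{11}.$$

Since $D\le\zeta H/(2M)$, Lemma 3(a) gives

$$\operatorname{Gap}_*(\pi_{\rm DR})\ge\frac{\zeta H}{12}=\frac{cDm^2}{12\delta^2}=\Omega(\tau M).\qquad∎$$

### E.4 Proof of Proposition 1

We embed the classical problem of searching two boxes. There are two states: *home*, which is initial and has reward $0$, and *goal*, which has reward $1$. At the goal, one fixed action returns home and all others stay.

Put $u=2/G\le1/2$. The members are the pairs $(b,z)\in\{0,1\}\times\{1,\dots,H^2\}$. The actions are two *boxes* and $H^2$ *keys*. At home in member $(b,z)$, box $b$ leads to the goal with probability $u$, and key $z$ leads there surely. In all other cases the agent stays at home.

Every member has diameter $1$ and gain $1$. Alternating the two boxes reaches the goal in expected time at most $2/u=G$, so $G$ is admissible.

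Under the prior, $z$ is uniform and, independently, $b=1$ with probability $q=pH^2\le\sqrt p$. The real MDP is $(1,1)$, which has mass $p$.

If boxes $0$ and $1$ are tried $n_0$ and $n_1$ times, the prior probability that all attempts fail is

$$f(n_0,n_1)=(1-q)(1-u)^{n_0}+q(1-u)^{n_1}.$$

Let $f_t$ be the minimum of $f$ over $n_0+n_1=t$. The successive reductions obtained from each box are decreasing. So the greedy rule, which always tries a box with the larger remaining term, attains $f_t$ for all $t$ simultaneously. From any $(n_0,n_1)$, a greedy step multiplies $f$ by at most $1-u/2$.

Given its internal randomness, any policy plays a fixed action sequence until it reaches the goal. Suppose its first $t\le H$ actions include $k\ge1$ keys. Since $H^2-H>G$, its failure probability is at least

$$f(n_0,n_1)\prod_{i=0}^{k-1}\Big(1-\frac1{H^2-i}\Big)>f(n_0,n_1)\,(1-u/2)^k\ge f_t .$$

The optimal average value is therefore $\sum_{t=1}^{H-1}(1-f_t)$. The action sequence of any $\pi_{\rm DR}$ must almost surely attain $f_t$ for every $t\le H-1$.

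Let

$$t_0=\min\Big\{H-1,\Big\lfloor\frac G4\log\frac1{2q}\Big\rfloor\Big\}.$$

Then $(1-u)^{t_0}\ge e^{-2ut_0}\ge2q$, so $(1-q)(1-u)^{t_0}>q$. Hence $(t_0,0)$ is the only allocation that attains $f_{t_0}$.

In the real MDP, $\pi_{\rm DR}$ thus spends its first $t_0$ steps on box $0$, which never succeeds. Its gap is at least $t_0=\Omega(\min\{H,G\log(1/p)\})$. ∎
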